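# On the two maximal classes of blocks with zero duality gap in extended monotropic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the families of convex functions on Banach spaces from which no feasible extended monotropic program with a duality gap can be built. There are exactly two maximal ones. Programs with at most four blocks decide whether a family has this property, and three blocks do not suffice. We also determine the families for which the closedness condition of Bertsekas and Boţ–Csetnek holds automatically.

## 1 Preliminaries

The subject of this note is the *extended monotropic program*

$$(P)\qquad \inf\Big\{\sum_{i=1}^m f_i(x_i)-\langle c,x\rangle:\ x=(x_1,\dots,x_m)\in b+S\Big\}$$

together with its dual

$$(D)\qquad \sup\Big\{\langle x^*,b\rangle-\sum_{i=1}^m f_i^*(c_i+x_i^*):\ x^*=(x_1^*,\dots,x_m^*)\in S^\perp\Big\}.$$

Here the $X_i$ are real Banach spaces, $S\subseteq\prod_i X_i$ is a closed linear subspace, $b\in\prod_iX_i$ and $c\in\prod_iX_i^*$. Each $f_i:X_i\to\overline{\mathbb R}$ is a *block*, by which we mean a convex function whose lower semicontinuous hull $\operatorname{cl}f_i$ is proper. The data $b$ and $c$ could be absorbed into the blocks, but we shall let them vary.

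Rockafellar [10] proved that the optimal values $v(P)$ and $v(D)$ of a feasible program coincide if the blocks are lower semicontinuous functions of one variable. Bertsekas [1] treated finite-dimensional blocks under the assumption that

$$T(x,\varepsilon)=S^\perp+\prod_{i=1}^m\partial_\varepsilon f_i(x_i)$$

is closed for all feasible $x$ and all $\varepsilon>0$. He also listed types of blocks, among them the real-valued and the polyhedral ones, which can be mixed freely without violating this assumption. Boţ and Csetnek [4] corrected his semicontinuity hypothesis and carried the theorem over to locally convex spaces. For ways of verifying closedness they refer to his finite-dimensional list.

This raises the question of which blocks can be mixed freely in infinite dimensions. Call a family $\mathcal F$ of blocks *admissible* if $v(P)=v(D)$ for every feasible program whose blocks belong to $\mathcal F$, repetitions being allowed. We ask for all admissible families.

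Burachik and Majeed [5] extended the theorem of [4] to cone constraints. Borwein, Burachik and Yao [2] weakened the closedness condition to one which characterizes zero duality gap for all $c$. These criteria concern the coupled problem and have to be checked anew for each $S$. In Euclidean spaces, classes of programs without a gap were described by Tseng [11] and by Ernst and Volle [6]. Closest to our question is Klee's theorem [8] on convex sets without asymptotes. It implies that, in finite dimensions, the class of convex sets all of whose linear images are closed is stable under products [9, Theorem 1 and Corollary 2].

Section 2 shows by examples that good blocks need not be compatible in Banach spaces. In Section 3 we prove that the admissible families are exactly the subfamilies of two classes $\mathcal A$ and $\mathcal B$ (Theorem 10). We then answer the same question for the closedness of $T(x,\varepsilon)$ (Theorem 11).

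We use the standard notation of convex analysis [12]. Dual spaces carry the weak$^*$ topology, and compactness in a primal space refers to the weak topology. In particular, $\partial_\varepsilon f^*(x^*)$ is a subset of $X$. The sets $\partial_\varepsilon f(x)$ are sublevel sets of $f^*-\langle\cdot,x\rangle$, and the sets $\partial_\varepsilon f^*(x^*)$ are sublevel sets of $\operatorname{cl}f-x^*$. Indicator and support functions are denoted by $\delta_U$ and $\sigma_U$. For a subspace $N$ we have $(f\square\delta_N)(z)=\inf_{z+N}f$.

If $k$ is proper, convex and lower semicontinuous, its recession function is $k_\infty=\sigma_{\operatorname{dom}k^*}$. It satisfies $k(z+td)\le k(z)+tk_\infty(d)$ for $t>0$, and $\{k_\infty\le0\}$ is the recession cone of each nonempty sublevel set of $k$.

We call a set *thin* if it is contained in the sum of a compact set and a finite-dimensional subspace. Closures and finite products of thin sets are thin. A closed thin set is locally compact, as one sees by using a continuous projection onto the subspace. We shall need *Dieudonné's theorem* [12, Theorem 1.1.8]: if two nonempty closed convex subsets of a separated locally convex space have recession cones which intersect in a linear subspace, and one of the sets is locally compact, then their difference is closed.

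Write $g=f_1\oplus\dots\oplus f_m$ for the function $x\mapsto\sum_if_i(x_i)$. Then

$$v(D)=\sup_\alpha\ \inf\,(g-c+\alpha),\tag{1}$$

where $\alpha$ runs over the continuous affine functions vanishing on $b+S$. Thus $v(D)\le v(P)$, and in a feasible program we may take $b\in\operatorname{dom}g$. We say that $g$ is *gap-free at* $b\in\operatorname{dom}g$ if $v(P)=v(D)$ for all $S$ and $c$. It is *gap-free* if this holds at every $b\in\operatorname{dom}g$. Two sufficient conditions are classical (see [12]).

- **(C1)** If $g$ is finite and continuous at a point of $b+S$, then $v(P)=v(D)$ and the supremum in (1) is attained.
- **(C2)** If $g-c$ has compact sublevel sets, then $v(P)=v(D)$, whether or not $(P)$ is feasible. Indeed, $(g-c)\square\delta_S$ is then proper, convex and lower semicontinuous.

Finally, suppose that the spaces are reflexive and the blocks are lower semicontinuous. Up to sign and an additive constant, $(D)$ is then a program with the blocks $f_i^*$, and its dual is $(P)$.

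## 2 Examples

In this section $A:\ell^2\to\ell^2$ is the operator $Ay=(y_n/n)_n$, and $w=(1/n)_n$. Note that $w$ is not in the range of $A$. The first example shows that there is no largest admissible family.

**Example 1.** On $\ell^2$ let $f_1=\delta_{\{0\}}$ and $f_2=\exp\langle w,\cdot\rangle$. By (C2) and (C1), each of the families $\{f_1\}$ and $\{f_2\}$ is admissible. Take $S=\{(Ay,y):y\in\ell^2\}$ and $b=c=0$. Then $v(P)=1$. Since $S^\perp=\{(\xi,-A\xi):\xi\in\ell^2\}$ and $\operatorname{dom}f_2^*=\mathbb R_+w$, we have $v(D)=-f_2^*(0)=0$.

An incompatibility can also remain invisible until four blocks are used.

**Example 2.** Let $\Lambda\subseteq\ell^2$ consist of $0$ and of all vectors whose first nonzero coordinate is positive. Define recursively
$$s_1(x)=x_1,\qquad s_{n+1}(x)=x_{n+1}+\sqrt{s_n(x)},$$
and let $C$ be the set where all $s_n$ are defined and nonnegative. Each $s_{n+1}$ is concave and continuous on $\{s_1\ge0,\dots,s_n\ge0\}$. Hence $C$ is closed and convex, and clearly $0\in C\subseteq\Lambda$. If $x_k>0$ is the first nonzero coordinate of $x$, then

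$$\sqrt{x_k}\ge2\|x\|\ \Longrightarrow\ x\in C,\tag{2}$$

because induction gives $s_n(x)\ge x_k$ for $n\ge k$. The gauge $\gamma_C$ therefore has domain $\Lambda$.

Put $f=\gamma_C+\|\cdot\|^2$. Then $\operatorname{dom}f=\Lambda$, all functions $f-x^*$ have compact sublevel sets, and $f^*$ is finite and continuous.

*Claim.* If $h$ is a finite continuous convex function on a Hilbert space $Y$, then a program with the two blocks $f,h$ has no gap as soon as one of $(P)$ and $(D)$ is feasible.

To prove this, absorb $c$ into the blocks and put $M=b+S$. Let $R_0$ be the projection of $M$ on the first factor, and let $R=\operatorname{cl}R_0$. If $R\ne\{0\}$, consider the first coordinate which does not vanish identically on $R_0$. It either takes a positive value on $R_0$ or is a negative constant. Hence, in all cases, either some point of $R_0$ is interior to $\Lambda\cap R$ relative to $R$, or $\Lambda\cap R=\emptyset$.

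We may suppose $v(P)>-\infty$. There is a continuous affine function $\alpha_1(x)+\alpha_2(y)$, vanishing on $M$, such that $\inf(h+\alpha_2)$ is finite and
$$\inf_R(f+\alpha_1)+\inf_Y(h+\alpha_2)=v(P).$$
In the first case this follows from (C1) applied in $R\times Y$, since $f|_R$ is continuous in the interior of its domain. In the second case both sides are $+\infty$, and any feasible point of $(D)$ will do. By (C2), $\inf_R(f+\alpha_1)$ is the supremum of $\inf(f+\alpha_1+\alpha_3)$ over the continuous affine functions $\alpha_3$ vanishing on $R$. Now (1) proves the claim.

It follows that *no feasible program with at most three blocks from $\{f,f^*\}$ has a gap*. If all its blocks are equal, (C1) or (C2) applies. Otherwise the program or its dual contains $f$ exactly once, and the claim applies.

Now take the four blocks $f,f,f^*,f^*$, with $b=0$, $c=(0,0,w,-w)$ and
$$S=\{(A(y-y'),-A(y-y'),y,y'):y,y'\in\ell^2\}.$$
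As $\Lambda\cap(-\Lambda)=\{0\}$, feasible points satisfy $y=y'$, so $v(P)=2\inf f^*=0$. A feasible point of $(D)$ would give $\xi\in\ell^2$ with $\pm(w-A\xi)\in\Lambda$, which is impossible. Thus $v(D)=-\infty$.

The last example exhibits a further obstruction, caused by an infinite chain of faces.

**Example 3.** With $f$ as above, set $\varphi(A\xi)=f^*(\xi)+\langle w,\xi\rangle$, and $\varphi=+\infty$ outside the range of $A$. Then $\varphi(0)=0$ and $\varphi^*(y)=f(Ay-w)$.

The block $\varphi$ is gap-free. Indeed, a program with this single block has the same primal and dual values as the program with blocks $f^*,\delta_{\{0\}}$, constraint $A\xi+z\in b+S$ and linear term $(Ac-w,c)$. The dual of the latter has the blocks $f$ and $0$, so the claim applies.

The domain of $\varphi^*$ consists of those $y$ whose first coordinate different from $1$ exceeds $1$. Each of its points can therefore be moved, within the domain, along a subspace of finite codimension. On the other hand, the faces
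$$G_k=\{y\in\operatorname{dom}\varphi^*:y_1=\dots=y_k=1\}$$
have empty intersection, and all of them meet $\partial_{20}\varphi(0)$. To see the latter, take $y=(1,\dots,1,k+2,0,0,\dots)\in G_k$. The vector $x=Ay-w$ has norm at most $2$ and first nonzero coordinate $1$. By (2), $x/16\in C$, whence $\varphi^*(y)\le20$.

## 3 Admissible families in extended monotropic programming

For a block $f$ on $X$ and a point $b\in\operatorname{dom}f$, consider the following conditions.

- **(A)** The set $\partial_\varepsilon f(b)$ is thin for every $\varepsilon>0$.
- **(B1)** The set $\partial_\varepsilon f^*(x^*)$ is thin for every $x^*\in\operatorname{dom}f^*$ and every $\varepsilon>0$.
- **(B2)** There are no $\varepsilon>0$ and linearly independent $d_1,d_2,\ldots\in X$ such that all the sets
$$G_0=\operatorname{dom}f^*,\qquad G_k=\operatorname*{argmax}_{x^*\in G_{k-1}}\langle x^*,d_k\rangle\quad(k\ge1)$$
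meet $\partial_\varepsilon f(b)$.

Condition **(B)** means (B1) and (B2) together. Let $\mathcal A$, respectively $\mathcal B$, be the class of gap-free blocks which satisfy (A), respectively (B), at every point of their domain.

We begin with the geometric meaning of thinness. For $z\in\operatorname{dom}\varphi$ put
$$L_\varphi(z)=\{d:\ z+td\text{ and }z-td\text{ lie in }\operatorname{dom}\varphi\text{ for some }t>0\}.$$
Part (c) below is a variant of the familiar construction of operator ranges with trivial intersection (cf. [7]).

**Lemma 4.** *Let $f$ be a block on $X$. Let either $\varphi=\operatorname{cl}f$ and $(Z,Z')=(X,X^*)$, or $\varphi=f^*$ and $(Z,Z')=(X^*,X)$. Let $z\in\operatorname{dom}\varphi$, $L=L_\varphi(z)$ and $\varepsilon>0$.*

*(a) $L$ consists of the elements of $Z$ which are bounded on $\partial_\varepsilon\varphi(z)$. In particular, $L$ has finite codimension if $\partial_\varepsilon\varphi(z)$ is thin.*

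*(b) If $L$ has finite codimension, then its annihilator $F\subseteq Z'$ is finite-dimensional, and $\partial_\varepsilon\varphi(z)$ lies within bounded distance of $F$.*

*(c) If $L$ has infinite codimension, there is a sequence $(z_n)$ in the unit ball of $Z$ such that $\sum_na_nz_n\notin L$ for all $a\in\ell^1\setminus\{0\}$.*

**Proof.** (a) As $\varphi$ is lower semicontinuous on the whole space, [12, Theorem 2.4.11] gives
$$\sigma_{\partial_\varepsilon\varphi(z)}(d)=\inf_{t>0}\frac{\varphi(z+td)-\varphi(z)+\varepsilon}{t},$$
and (a) follows. Consequently $L=\bigcup_n nQ$, where
$$Q=\{d\in Z:\ \|d\|\le1,\ |\langle d,z'\rangle|\le1\text{ for all }z'\in\partial_\varepsilon\varphi(z)\}$$
is closed, bounded and absolutely convex.

(b) The gauge of $Q$ makes $L$ a Banach space. Apply the open mapping theorem to its direct sum with a finite-dimensional complement. This shows that $L$ is norm closed and that $Q$ contains the ball of some radius $\rho>0$ in $L$. If $Z=X^*$, that ball is the intersection of $Q$ with a ball of $X^*$, so $L$ is weak$^*$ closed by the Krein–Šmulian theorem. In both cases $\operatorname{dist}(z',F)=\|z'|_L\|\le1/\rho$ for all $z'\in\partial_\varepsilon\varphi(z)$.

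(c) Choose the $z_n$ successively in the unit ball, linearly independent modulo $L$. The norm compact set
$$Q_n=\Big\{\sum_{k\le n}a_kz_k:\ \tfrac12\le\sum_{k\le n}|a_k|\le1\Big\}$$
has a distance $\rho_n>0$ from $nQ$. We require all later $z_k$ to have norm at most $\rho_n/2$. If $\|a\|_1=1$, then for all large $n$ the vector $\sum_ka_kz_k$ lies within $\rho_n/2$ of $Q_n$, hence outside $nQ$. $\square$

**Remark 1.** For $\varepsilon\geq\gamma:=f(b)-(\operatorname{cl}f)(b)$ we have $\partial_\varepsilon f(b)=\partial_{\varepsilon-\gamma}(\operatorname{cl}f)(b)$. Thus (A) says that $L_{\operatorname{cl}f}(b)$ has finite codimension. For a lower semicontinuous block, (A) holds everywhere exactly when all nonempty faces of $\operatorname{dom}f$ have finite codimension. In a reflexive space, (B1) says the same about $\operatorname{dom}f^*$.

The next lemma is where the separable structure enters. We write $\hat d_i$ for the vector with $i$-th component $d_i$ and all other components zero.

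**Lemma 5.** *Let $k_1,\dots,k_m$ be proper, convex and lower semicontinuous functions on separated locally convex spaces. Let $k=k_1\oplus\dots\oplus k_m$, let $N$ be a closed subspace, and put $\phi=k\square\delta_N$.*

*(a) If the sublevel sets of $k$ are locally compact and $\{d\in N:k_\infty(d)\le0\}$ is a linear subspace, then $\phi$ is lower semicontinuous.*

*(b) If $d\in N$ and the numbers $\beta_i=(k_i)_\infty(d_i)$ have sum zero, then*
$$\phi\Big(z+\sum_it_i\hat d_i\Big)=\phi(z)+\sum_it_i\beta_i\qquad\text{for all }z\text{ and all }t_1,\dots,t_m\in\mathbb R.$$

**Proof.** (a) By Dieudonné's theorem the sets $\{k\le r'\}+N$ are closed. Their intersection over $r'>r$ is $\{\phi\le r\}$.

(b) For $t\ge0$ we have $\phi(z+t\hat d_i)\le\phi(z)+t\beta_i$. Since $d\in N$, we also have
$$\phi(z-t\hat d_i)=\phi\Big(z+t\sum_{j\ne i}\hat d_j\Big)\le\phi(z)-t\beta_i.$$
As $z$ is arbitrary, both inequalities are equalities. $\square$

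The following lemma takes the place of the semicontinuity hypothesis in [4].

**Lemma 6.** *Let $f$ be gap-free at $0$, let $W\subseteq X$ be a finite-dimensional subspace and let $\lambda\in X^*$. If $p=(f-\lambda)\square\delta_W$ satisfies $p(0)>-\infty$, then $\operatorname{cl}p$ is proper and*
$$p(tx)\le(1-t)p(0)+t(\operatorname{cl}p)(x)\qquad\text{for all }x\in X,\ t\in(0,1).$$

**Proof.** We have $p^*=f^*(\lambda+\cdot)+\delta_{W^\perp}$. For $M=W+\mathbb Rx$ and $c\in W^\perp$, the hypothesis and weak duality give
$$\inf_M(p-c)=\inf_M(f-\lambda-c)=\sup_{x^*\in M^\perp}-p^*(c+x^*)\le\inf_M(\operatorname{cl}p-c).$$
Since $\operatorname{cl}p\le p$, equality holds. Taking $x=0$ and $c=0$ gives $(\operatorname{cl}p)(0)=p(0)\in\mathbb R$. So $\operatorname{cl}p$ is proper, and the assertion holds for $x\in W$.

If $x\notin W$, then $\langle c,x\rangle$ can be any real number. Hence the functions $t\mapsto p(tx)$ and $t\mapsto(\operatorname{cl}p)(tx)$ have the same conjugate. They therefore agree in the interior of the domain of the second one. This interior contains $(0,1)$ when $(\operatorname{cl}p)(x)$ is finite, and convexity finishes the proof. $\square$

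We can now show that each of the conditions (A) and (B) makes gap-free blocks compatible. The removal of recession directions follows an idea from the finite-dimensional theory of asymptotes [8, 9]. On the conjugate side it is a facial reduction in the sense of Borwein and Wolkowicz [3].

**Proposition 7.** *If each $f_i$ is gap-free at $b_i$ and satisfies (A) there, then $g=f_1\oplus\dots\oplus f_m$ is gap-free at $b$.*

**Proof.** Assume $b=0$ and fix $S$. Each $f_i^*$ is bounded below by $-f_i(0)$. By Lemma 4 there is a finite-dimensional subspace $F_i\subseteq X_i^*$ such that every sublevel set of $f_i^*$ lies within bounded distance of $F_i$.

The function $\phi=g^*\square\delta_{S^\perp}$ is proper and convex, and $v(D)=-\phi(c)$. Among the subspaces $W=\prod_iW_i$ with $W_i\subseteq F_i$ along which $\phi$ is translation invariant, choose one of largest dimension. Put $k_i=f_i^*\square\delta_{W_i}$, $k=k_1\oplus\dots\oplus k_m$ and $N=S^\perp+W$. Then $N$ is closed and $\phi=k\square\delta_N$.

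Let $M_i\subseteq X_i$ be the annihilator of $W_i$. As $f_i$ is gap-free at $0$, we have $k_i=(f_i+\delta_{M_i})^*$, so $k_i$ is lower semicontinuous. It is also bounded below, and its sublevel sets lie within bounded distance of $F_i$. The sublevel sets of $k$ are therefore closed and thin.

Let $d\in N$ satisfy $k_\infty(d)\le0$. The numbers $(k_i)_\infty(d_i)$ are nonnegative, so they all vanish, and hence $d_i\in F_i$. By Lemma 5(b), $\phi$ is invariant along each $\hat d_i$. Maximality gives $d\in W$. Since $k$ is invariant along $W$, we conclude that $\{d\in N:k_\infty(d)\le0\}=W$.

By Lemma 5(a), $\phi$ is lower semicontinuous. Its conjugate is $\bar g+\delta_S$, where $\bar g=\operatorname{cl}f_1\oplus\dots\oplus\operatorname{cl}f_m$. Thus $v(D)=\inf_S(\bar g-c)$. Finally, Lemma 6 with the zero subspace and $\lambda=0$ gives $g(tx)\le(1-t)g(0)+t\bar g(x)$. Letting $t\uparrow1$ for $x\in S$ yields $v(P)\le v(D)$. $\square$

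**Proposition 8.** *If each $f_i$ is gap-free at $b_i$ and satisfies (B) there, then $g=f_1\oplus\dots\oplus f_m$ is gap-free at $b$.*

**Proof.** The hypotheses are preserved by translations and by adding continuous linear functions. We may therefore assume that $b=0$ and $c=0$, and also that $v=v(P)$ is finite. Fix $\varepsilon>g(0)-v$.

Call $(W,\lambda)$ a *reduction* if $W=\prod_iW_i$ with finite-dimensional subspaces $W_i\subseteq X_i$, if $\lambda\in S^\perp$, and if
$$\inf_{S+W}(g-\lambda)=v.\tag{3}$$
The pair $(\{0\},0)$ is a reduction. With a reduction we associate
$$N=S+W,\qquad p_i=(f_i-\lambda_i)\square\delta_{W_i},\qquad H_i=\operatorname{dom}f_i^*\cap(\lambda_i+W_i^\perp).$$

Testing (3) on the vectors $\hat w_i$ with $w_i\in W_i$ gives $p_i(0)>f_i(0)-\varepsilon$. As $f_i$ is gap-free at $0$, we have $p_i(0)=\sup_{H_i}(-f_i^*)$. Therefore
$$H_i\cap\partial_\varepsilon f_i(0)\ne\emptyset\qquad(i=1,\dots,m).\tag{4}$$

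By Lemma 6 the functions $k_i=\operatorname{cl}p_i$ are proper. Moreover $\operatorname{dom}k_i^*=H_i-\lambda_i$. Put $k=k_1\oplus\dots\oplus k_m$ and $\phi=k\square\delta_N$. Lemma 6 and (3) give $\phi(0)=v$.

The sublevel sets of $k$ are locally compact. To see this, fix $\nu\in\operatorname{dom}k^*$. Then $k_i-\nu_i$ is the lower semicontinuous hull of $(f_i-\lambda_i-\nu_i)\square\delta_{W_i}$. It is bounded below and has thin sublevel sets by (B1). Thus each sublevel set of $k$ meets each slab $\{|\langle\nu,\cdot\rangle|\le r\}$ in a closed thin set.

Suppose first that every $d\in N$ with $k_\infty(d)\le0$ lies in $W$. These vectors then form the subspace $W$, so $\phi$ is lower semicontinuous by Lemma 5(a). Being finite at $0$, it satisfies
$$v=\phi^{**}(0)=\sup_{\mu\in N^\perp}-g^*(\lambda+\mu)\le v(D),$$
and we are done.

Otherwise take $d\in N\setminus W$ with $k_\infty(d)\le0$, and put
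$$\beta_i=(k_i)_\infty(d_i)=\sup_{x^*\in H_i}\langle x^*-\lambda_i,d_i\rangle,\qquad W_i'=W_i+\mathbb Rd_i.$$
Since $\phi(0)$ is finite, $\sum_i\beta_i=0$. By Lemma 5(b), the restriction of $\phi-v$ to $S+W'$ is linear, vanishes on $N$, and takes the value $\beta_i$ at $\hat d_i$. As $N$ is closed and has finite codimension in $S+W'$, this restriction is continuous and extends to some $\mu\in N^\perp$.

On $S+W'$ we have $g-\lambda\ge k\ge\phi=v+\mu$. Hence $(W',\lambda+\mu)$ is again a reduction. Its associated sets are
$$H_i'=\{x^*\in H_i:\langle x^*-\lambda_i,d_i\rangle=\beta_i\}=\operatorname*{argmax}_{x^*\in H_i}\langle x^*,d_i\rangle,$$
and $H_i'=H_i$ whenever $d_i\in W_i$.

Start from $(\{0\},0)$ and repeat this step. If it could be repeated indefinitely, then for some $i$ the subspace $W_i$ would grow infinitely often. The corresponding vectors $d_i$ would be linearly independent, and (4) would contradict (B2). So the first case eventually occurs. $\square$

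The converse rests on the fact that a single failure of (A) forces (B) on every compatible block.

**Proposition 9.** *Let $f$ and $h$ be blocks on $X$ and $Y$, and let $a\in\operatorname{dom}f$, $b\in\operatorname{dom}h$. Suppose that $f$ fails (A) at $a$. Suppose also that $f\oplus f\oplus h\oplus h$, $f\oplus f\oplus h$ and $h\oplus h$ are gap-free at $(a,a,b,b)$, $(a,a,b)$ and $(b,b)$, respectively. Then $h$ satisfies (B) at $b$.*

**Proof.** Assume $a=0$ and $b=0$. By Remark 1, Lemma 4(c) provides a sequence $(z_n)_{n\ge1}$ for $L_{\operatorname{cl}f}(0)$. Given a Banach space $Y_0$ and a bounded sequence $(u_n)_{n\ge1}$ in $Y_0^*$, define the bounded operator
$$U:Y_0\to X,\qquad Uy=\sum_{n\ge1}2^{-n}\langle u_n,y\rangle z_n.$$
By the choice of $(z_n)$,
$$Uy\in\operatorname{dom}f\ \text{ and }\ -Uy\in\operatorname{dom}f\quad\Longrightarrow\quad\langle u_n,y\rangle=0\text{ for all }n.\tag{5}$$
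Moreover, every $U^*\xi$ has the form $\sum_nt_nu_n$ with $t\in\ell^1$.

Steps 1 and 2 establish (B1) at a given point of $\operatorname{dom}h^*$. Subtracting this functional from $h$, we take the point to be $0$. Thus $\inf h>-\infty$.

*Step 1: $L=L_{h^*}(0)$ has finite codimension.* Otherwise Lemma 4(c) provides a sequence $(w_n)_{n\ge0}$ for $L$. Take $Y_0=Y$, $u_n=w_0+w_n/n$, and consider the blocks $f,f,h,h$ with
$$S=\{(U(y-y'),-U(y-y'),y,y'):y,y'\in Y\},\qquad c=(0,0,w_0,-w_0).$$
At a feasible point, (5) and $u_n\to w_0$ give $U(y-y')=0$ and $\langle w_0,y-y'\rangle=0$. So $v(P)\ge2f(0)+2\inf h>-\infty$.

A feasible point of $(D)$ would give $\xi\in X^*$ such that both $w_0-U^*\xi$ and its negative lie in $\operatorname{dom}h^*$. Then
$$w_0-U^*\xi=\Big(1-\sum_nt_n\Big)w_0-\sum_n\frac{t_n}{n}w_n\in L.$$
All coefficients would have to vanish, which is impossible. Thus $v(D)=-\infty$, contrary to the hypothesis.

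*Step 2: the sublevel sets of $\operatorname{cl}h$ are thin.* Let $F\subseteq Y$ be the annihilator of $L$ and $q:Y\to Y/F$ the quotient map. By Lemma 4(b), $F$ is finite-dimensional and the sets $q(\{h\le r\})$ are bounded. It suffices to show that they are relatively weakly compact, because $F$ is complemented and $\{\operatorname{cl}h\le r\}\subseteq\operatorname{cl}\{h\le r+1\}$.

If one of them is not, Eberlein's theorem gives points $y_k$ with $h(y_k)\le r$ such that $(qy_k)$ has no weak cluster point. Let $Y_0$ be the closed span of this sequence, and let $\eta\in Y_0^{**}\setminus Y_0$ be a weak$^*$ cluster point of it. The kernel of $\eta$ separates the points of $Y_0$. As $Y_0$ is separable, this kernel contains a bounded sequence $(u_n)$ which separates them too.

Choose $w\in(Y/F)^*$ with $\eta(w|_{Y_0})>r-\inf h$. Consider the blocks $f,f,h$ with
$$S=\{(Uqy,-Uqy,y):y\in q^{-1}(Y_0)\},\qquad c=(0,0,q^*w).$$
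By (5), feasible points satisfy $qy=0$, so $v(P)\ge2f(0)+\inf h$.

Let $(x_1^*,x_2^*,y^*)\in S^\perp$ and put $\xi=x_1^*-x_2^*$. The Young–Fenchel inequality at $(0,0,y_k)$ bounds the dual objective from above by
$$2f(0)+r-\langle w|_{Y_0}-U^*\xi,qy_k\rangle\qquad\text{for every }k.$$
Since $\eta(U^*\xi)=0$, we obtain $v(D)\le2f(0)+r-\eta(w|_{Y_0})<v(P)$. This contradiction proves (B1).

*Step 3: (B2) holds.* Otherwise there are linearly independent vectors $d_k$, with associated sets $G_k\subseteq\operatorname{dom}h^*$, and points $y_k^*\in G_k$ such that $h^*(y_k^*)\le r$ for a fixed $r$. Put
$$\ell_k=\max_{G_{k-1}}\langle\cdot,d_k\rangle-\langle\cdot,d_k\rangle.$$
This affine function is nonnegative on $G_{k-1}$, and its zero set there is $G_k$.

Choose $e_n\in Y^*$ with $\|e_n\|\le1/n$ which vanishes at $d_1,\dots,d_{n-1}$ but not at $d_n$. Set $\pi_n=(y_n^*+e_n,\,y_n^*-e_n)$, and consider on $Y^*\times Y^*$ the affine functions
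$$\Phi_k(u,u')=\ell_k(u)+\ell_k(u')+\sum_{j<k}\mu_{kj}\ell_j(u).$$
For any coefficients $\mu_{kj}$ we have $\Phi_k(\pi_n)=0$ when $n\ge k$. The matrix $(\ell_j(y_n^*+e_n))_{j,n<k}$ is triangular with nonzero diagonal. We can therefore choose the coefficients so that $\Phi_k(\pi_n)=0$ for $n<k$ as well.

The common zero set of the $\Phi_k$ is then a weak$^*$ closed affine subspace containing all $\pi_n$. Write it as $c+S^\perp$, and consider the program with blocks $h,h$ and these data. For $(y,y')\in S$,
$$h(y)+h(y')-\langle c,(y,y')\rangle=h(y)+h(y')-\langle\pi_n,(y,y')\rangle\ge-2r-\langle e_n,y-y'\rangle.$$
Letting $n\to\infty$ gives $v(P)\ge-2r$.

By hypothesis $(D)$ is therefore feasible. That is, all $\Phi_k$ vanish at some $(u,u')\in G_0\times G_0$. Induction shows that $u,u'\in G_k$ for all $k$. If $e\in L_{h^*}(u)$, then $u\pm te\in G_0$ for some $t>0$. A second induction gives $\langle e,d_k\rangle=0$ and $u\pm te\in G_k$ for all $k$. Hence all $d_k$ lie in the annihilator of $L_{h^*}(u)$. This annihilator is finite-dimensional by (B1) and Lemma 4, which contradicts linear independence. $\square$

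These three propositions yield the main result.

**Theorem 10.** *For a family $\mathcal F$ of blocks on Banach spaces, the following are equivalent:*

*(i) $\mathcal F$ is admissible;*

*(ii) $v(P)=v(D)$ for every feasible program with at most four blocks from $\mathcal F$;*

*(iii) $\mathcal F\subseteq\mathcal A$ or $\mathcal F\subseteq\mathcal B$.*

*There are exactly two maximal admissible families, namely $\mathcal A$ and $\mathcal B$. The number four in (ii) cannot be lowered, even for lower semicontinuous blocks on $\ell^2$.*

**Proof.** Clearly (i) implies (ii). Under (ii), every member of $\mathcal F$ is gap-free. If $\mathcal F\not\subseteq\mathcal A$, some member fails (A) at some point, and Proposition 9 gives $\mathcal F\subseteq\mathcal B$. Propositions 7 and 8 show that (iii) implies (i).

On $\ell^2$, the zero function lies in $\mathcal A\setminus\mathcal B$ and $\delta_{\{0\}}$ lies in $\mathcal B\setminus\mathcal A$. So neither class contains the other. The last assertion is Example 2. $\square$

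Applied to support functions, the same propositions settle the question for the closedness condition. In finite dimensions the next statement follows from Klee's theorem.

**Theorem 11.** *For a family $\mathcal F$ of blocks on Banach spaces, the following are equivalent:*

*(i) $T(x,\varepsilon)$ is closed for all $m$, all $f_i\in\mathcal F$ and $x_i\in\operatorname{dom}f_i$, all closed subspaces $S$ and all $\varepsilon>0$;*

*(ii) the same holds for $m\le4$;*

*(iii) the same holds for $m=1$, and either all members of $\mathcal F$ satisfy (A) everywhere or all of them have finite-dimensional domains.*

**Proof.** For a nonempty closed convex set $K\subseteq X^*$, the function $\sigma_K$ is a block on $X$, and $\operatorname{dom}\sigma_K^*=\partial_\varepsilon\sigma_K(0)=K$. For this block and $b=0$ we have
$$v(P)=-\delta_{\operatorname{cl}(K+S^\perp)}(c),\qquad v(D)=-\delta_{K+S^\perp}(c).$$
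Hence $\sigma_{K_1}\oplus\dots\oplus\sigma_{K_m}$ is gap-free at $0$ exactly when $S^\perp+\prod_iK_i$ is closed for every $S$.

Assume (iii), and let $K_i=\partial_\varepsilon f_i(x_i)$, which we may suppose nonempty. Under the first alternative, Proposition 7 applies to the blocks $\sigma_{K_i}$. Under the second, $F_i=\operatorname{span}(\operatorname{dom}f_i-x_i)$ is finite-dimensional and $K_i+F_i^\perp=K_i$. Then $\operatorname{dom}\sigma_{K_i}\subseteq F_i$, which gives (B1). The sets $G_k$ in (B2) are invariant along $F_i^\perp$ too, so they can all be nonempty only if all $d_k$ lie in $F_i$. Thus Proposition 8 applies. This proves (i), and (i) implies (ii).

Assume (ii), and suppose that $f\in\mathcal F$ fails (A) at $a$. Let $h\in\mathcal F$ and $b\in\operatorname{dom}h$. For large $\varepsilon$, the set $K'=\partial_\varepsilon f(a)$ is not thin and $K=\partial_\varepsilon h(b)$ is nonempty. Proposition 9, applied to $\sigma_{K'}$ and $\sigma_K$, shows that $\sigma_K$ satisfies (B2) at $0$.

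Suppose that $\operatorname{dom}h-b$ contained a linearly independent sequence $(d_k)$. Each $d_k$ is bounded above on $K$. The image of $K$ under $(d_1,\dots,d_k)$ is closed in $\mathbb R^k$, because $K+\{d_1,\dots,d_k\}^\perp$ is closed. By induction, all the maxima defining the sets $G_k$ are attained, contrary to (B2). Hence $\operatorname{dom}h$ is finite-dimensional, and (iii) holds. $\square$

**Remark 2.** (i) Conditions (A) and (B) always hold in finite dimensions. Every gap-free block on $\mathbb R^n$ thus lies in $\mathcal A\cap\mathcal B$ and can be added to any admissible family. This includes the one-dimensional blocks of [10].

(ii) By (C1), $\mathcal A$ contains every block which is continuous at all points of its domain. One example is the indicator function of a nonempty open convex set, which need not satisfy the semicontinuity hypothesis of [4]. By (C2), $\mathcal B$ contains every block $f$ for which all $f-x^*$ have compact sublevel sets.

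(iii) The block in Example 3 is gap-free and satisfies (B1), by Lemma 4(b), but it fails (B2). So (B2) cannot be omitted from the definition of $\mathcal B$.

(iv) The proofs of Propositions 7 and 8, read for $m=1$, also shorten the test of a single block. A lower semicontinuous block satisfying (A) everywhere is gap-free as soon as it has no gap for subspaces $S$ of finite codimension. A block satisfying (B) everywhere is gap-free as soon as it has no gap for finite-dimensional $S$.

(v) By Theorem 11, the closedness condition of [1, 4] can certify a family not contained in $\mathcal A$ only if all its domains are finite-dimensional. For instance, the family $\{\delta_{\{0\}},\|\cdot\|^2\}$ on $\ell^2$ is admissible, although $T(x,\varepsilon)$ fails to be closed for some of its programs.
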